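\documentclass[final]{siamltex}

\usepackage{bm,amsmath,amsfonts}
\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\bf{#1}}}
\newcommand{\g}[1]{\bm{#1}}
\newcommand{\C}[1]{{\cal {#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{E_{\rm cvx}}
\newcommand{\Ed}{E_{\rm dc}}
\newcommand{\Es}{E_{\rm seg}}
\newcommand{\cov}{\operatorname{cov}}
\newtheorem{remark}{Remark}

\title{{\bf Sharp convex lower bounds for indefinite quadratics
and graph partitioning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hager, Phan, and Zhang showed that the best affine underestimate of
$-\|\m{x}\|^2$ over a compact convex set has error $r^2$, where $r$ is the
radius of the smallest enclosing sphere. Their theorem is extended to every
quadratic function and to all convex underestimates. Exact formulas are given
for the least error of a convex underestimate, and for the least error obtained
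by splitting off a concave quadratic and linearizing it. If the function has $p$
concave and $q$ convex directions, then the ratio of these errors is at most
$\min\{\gamma_p^2,q+2\}$ on every set, where $\gamma_p^2\sim 2p/\pi$ is explicit.
The constant $\gamma_p^2$ is best possible for each $p$, the bound has the right
order for all $p$ and $q$, and the errors always coincide if and only if
$p\le1$ or $q=0$. For graph bisection, a semidefinite program achieves the ratio
$(2+o(1))\ln q$, independent of the number of vertices. This refines the known
$O(\log n)$ bound for quadratic forms on a cube. The corresponding estimate for
the minimum cut is sharp, including the constant 2.
\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{SHARP CONVEX LOWER BOUNDS}{SHARP CONVEX LOWER BOUNDS}

\section{Introduction}
\label{introduction}

In graph partitioning, the vertices of a weighted graph are to be divided into
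two sets of prescribed sizes so that the edges between the sets have least total
weight. The problem can be written as the minimization of an indefinite
quadratic over a polytope \cite{HK}. A branch and bound method for such a
problem needs a convex function that lies below the objective and close to it.

Hager, Phan, and Zhang \cite{HPZ} obtain this function by splitting the
objective into convex and concave parts and replacing the concave part by an
affine function. Their main theorem \cite[Thm.~3.1]{HPZ} settles the second step
when the concave part is $-\|\m{x}\|^2$: the best affine function is determined
by the smallest sphere around the feasible set. The theorem does not say which
splitting is best, or how much is lost by splitting an indefinite quadratic at
all.

Earlier work on these questions falls into three groups. The first concerns the
choice of splitting. Bomze and Locatelli \cite{BL} study undominated
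splittings. Anstreicher and Burer \cite{AB} optimize the resulting bound over a
simplex; see also Ao and Xia \cite{AX}. Nondiagonal shifts over a box appear in
\cite{SWMF}, and shifts that exploit equality constraints in \cite{BEP,NRS}.
The second group compares the best diagonal shift with the maximum of a
quadratic form on the $n$-dimensional cube. Nesterov \cite{Nesterov} obtains the
ratio $\pi/2$ for positive semidefinite forms. For general forms, the ratio is
$O(\log n)$ by results of Nemirovski, Roos, and Terlaky \cite{NRT}, Megretski
\cite{Megretski}, and Charikar and Wirth \cite{CW}. Alon, Makarychev,
Makarychev, and Naor \cite{AMMN} show that this order is attained. For forms
supported on a graph, they replace $n$ by the Lov\'asz number of the complement,
which is at most the chromatic number. The third group belongs to Banach space
theory. Kalton, Konyagin, and Vesel\'y \cite{KKV} characterize the differences
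of bounded semidefinite forms. For centrally symmetric sets, a limiting case of
our problem is the extension of operators with values in a Euclidean space.
There, classical estimates for projections \cite{Grunbaum,GG} give the ratios
$\gamma_p^2$ and $(1+\sqrt q)^2$ in the notation below.

In this paper, we treat an arbitrary quadratic on an arbitrary compact convex
set. We find the error of the best convex underestimate and that of the best
splitting. Our main result, Theorem \ref{main}, bounds their ratio by
$\min\{\gamma_p^2,q+2\}$, where $p$ and $q$ count the concave and the convex
directions. In particular, when $p=1$, one application of the theorem in
\cite{HPZ} yields an optimal convex underestimate, however large $q$ may be.
For a cube cut by $k$ hyperplanes through its center, Theorem \ref{box} lowers
the ratio to $(4+\sqrt{2\ln(q+k)})^2$. Up to absolute constants, that theorem
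contains all the upper bounds in the second group. We know of no earlier
comparison of these errors in terms of the inertia of the quadratic.

Section \ref{formulation} recalls the quadratic program and the theorem to be
extended. Section \ref{bounds} establishes the formulas and the upper bounds.
Section \ref{rounding} derives a rounding algorithm for graph bisection, and
Section \ref{sharp} shows that the bounds are sharp.

{\bf Notation.} We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for
the Euclidean, sum, and maximum norms, $\m{1}$ for a vector of ones, $\m{e}_i$
for a coordinate vector, and $t_+=\max\{t,0\}$. For symmetric matrices,
$\m{Q}[\m{v}]=\m{v}\tr\m{Q}\m{v}$, $\langle\m{P},\m{Q}\rangle$ is the trace of
$\m{PQ}$, and ${\rm tr}_+\m{Q}$ is the sum of the positive eigenvalues.
Positive semidefiniteness is written $\m{P}\succeq\m{0}$. A {\em random point}
of a set takes finitely many values; $\E$ and $\cov$ denote mean and covariance
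matrix.

\section{Quadratic programming formulation}
\label{formulation}

Let $\m{A}$ be the symmetric matrix of edge weights of a graph on $n$ vertices,
with zero diagonal, and let $l\le u$ be integer bounds on the size of one set.
Consider the problem
\begin{equation}\label{QP}
\mbox{minimize }\; f(\m{x})=(\m{1}-\m{x})\tr(\m{A}+\m{D})\m{x}
\quad\mbox{subject to }\; \m{0}\le\m{x}\le\m{1},\;\; l\le\m{1}\tr\m{x}\le u,
\end{equation}
where the diagonal matrix $\m{D}$ satisfies
\begin{equation}\label{dcond}
d_{ii}\ge0 \quad\mbox{and}\quad d_{ii}+d_{jj}\ge 2a_{ij}
\quad\mbox{for all } i,j.
\end{equation}
At a binary point, $f$ is the weight of the associated cut. The procedure in
\cite[Cor.~2.2]{HPZ} moves any feasible point to a binary feasible point
without increasing $f$, so (\ref{QP}) is equivalent to graph partitioning. The
lower bounds in \cite{HPZ} rest on the following result.

\begin{theorem}[Hager, Phan, and Zhang]
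\label{HPZ}
Let the smallest sphere containing a compact convex set $\C{C}$ have center
$\m{c}$ and radius $r$. Among the affine functions $\ell$ with
$\ell(\m{x})\le-\|\m{x}\|^2$ on $\C{C}$, the maximum of
$-\|\m{x}\|^2-\ell(\m{x})$ over $\C{C}$ is least for
$\ell(\m{x})=-2\m{c}\tr\m{x}+\|\m{c}\|^2-r^2$, and it then equals $r^2$.
\end{theorem}

From now on, $\C{C}\subset\mathbb{R}^n$ is any compact convex set with more than
one point, $\C{L}$ is the span of $\C{C}-\C{C}$, and
\[
f(\m{x})=-\m{Q}[\m{x}]+\mbox{an affine function}.
\]
In (\ref{QP}), $\m{Q}=\m{A}+\m{D}$. The problem has {\em type} $(p,q)$ if the
restriction of $\m{Q}$ to $\C{L}$ has at most $p$ positive and at most $q$
negative eigenvalues. The {\em error} of an underestimate $h$ of $f$ is the
supremum of $f-h$ over $\C{C}$.

A {\em shift} is a matrix $\m{P}\succeq\m{0}$ with
$\m{P}[\m{v}]\ge\m{Q}[\m{v}]$ for all $\m{v}\in\C{L}$. It splits $f$ into
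$f+\m{P}[\m{x}]$, which is convex on $\C{C}$, and the concave function
$-\m{P}[\m{x}]$. Let $\m{c}$ and $r(\m{P})$ be the center and radius of the
smallest sphere containing $\m{P}^{1/2}\C{C}$. Theorem \ref{HPZ}, applied to the
concave part, gives the convex underestimate
\[
f_{\m{P}}(\m{x})=f(\m{x})+\|\m{P}^{1/2}\m{x}-\m{c}\|^2-r(\m{P})^2,
\]
whose error is $r(\m{P})^2$. We compare three quantities:
\begin{align*}
\Ec&=\mbox{the least error of a convex underestimate of $f$ on $\C{C}$},\\
\Ed&=\inf\{r(\m{P})^2:\m{P}\mbox{ is a shift}\},\\
\Es&=\max\{\m{Q}[(\m{a}-\m{b})/2]:\m{a},\m{b}\in\C{C}\}.
\end{align*}

Let $\C{V}$ be the set of covariance matrices of random points $\m{X}$ of
$\C{C}$. The pairs $(\E\m{X},\E\m{XX}\tr)$ form the convex hull $\C{M}$ of the
compact set $\{(\m{x},\m{xx}\tr):\m{x}\in\C{C}\}$. Hence $\C{M}$ and $\C{V}$ are
compact. We use the minimax theorem \cite{Sion} in this form: if a continuous
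function is convex in one variable on a convex set, and concave in the other on
a compact convex set, then the infimum in the first and the maximum in the
second can be exchanged. The next lemma is standard; for the first identity,
see \cite{LM}.

\begin{lemma}
\label{variance}
For $\m{P}\succeq\m{0}$, we have
\[
r(\m{P})^2=\max_{\g{\Sigma}\in\C{V}}\langle\m{P},\g{\Sigma}\rangle,\qquad
\Ec=\max_{\g{\Sigma}\in\C{V}}\langle\m{Q},\g{\Sigma}\rangle,\qquad
\Es\le\Ec\le2\Es.
\]
\end{lemma}

\begin{proof}
By definition,
$r(\m{P})^2=\min_{\m{c}}\max_{\m{X}}\E\|\m{P}^{1/2}\m{X}-\m{c}\|^2$. The
expectation is convex in $\m{c}$ and affine on $\C{M}$, and its minimum in
$\m{c}$ is $\langle\m{P},\cov\m{X}\rangle$. The minimax theorem gives the first
identity.

If $h\le f$ is convex, then
\[
h(\E\m{X})\le\E f(\m{X})=f(\E\m{X})-\langle\m{Q},\cov\m{X}\rangle.
\]
Thus the error of $h$ is at least the second maximum. Equality holds for the
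convex envelope $h(\m{x})=\min\{\E f(\m{X}):\E\m{X}=\m{x}\}$.

Random points with two equally likely values give $\Es\le\Ec$. If $\m{X}'$ is an
independent copy of $\m{X}$, then
$\langle\m{Q},\cov\m{X}\rangle=2\,\E\,\m{Q}[(\m{X}-\m{X}')/2]\le2\Es$.
\end{proof}

\section{Convex lower bounds for an indefinite quadratic}
\label{bounds}

We first determine $\Ec$ and $\Ed$ and compare them on a general set. We then
obtain a much smaller ratio for the sets that occur in (\ref{QP}).

\subsection{Lower bound based on the convex envelope}

Call a simplex $\C{S}$ {\em positive} if $\m{Q}$ is positive definite on the span
of $\C{S}-\C{S}$; a single point is allowed. Then $\m{Q}[\m{x}-\m{y}]^{1/2}$ is a
Euclidean distance on the affine hull of $\C{S}$. Let $\rho(\C{S})$ be the
radius, in this distance, of the smallest sphere containing $\C{S}$. The optimal
error is still a squared radius, as the minimal support argument of Motzkin and
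Straus \cite{MS} shows.

\begin{proposition}
\label{simplex}
$\Ec$ is the maximum of $\rho(\C{S})^2$ over the positive simplices
$\C{S}\subset\C{C}$.
\end{proposition}

\begin{proof}
By Lemma \ref{variance}, applied in the affine hull of $\C{S}$,
$\rho(\C{S})^2$ is the maximum of $\langle\m{Q},\cov\m{X}\rangle$ over the
random points of $\C{S}$. Hence $\rho(\C{S})^2\le\Ec$.

Among the random points with $\langle\m{Q},\cov\m{X}\rangle=\Ec$, choose one
with the fewest values $\m{x}_j$. Its probabilities $t_j>0$ maximize
\[
\phi(\m{t})=\sum_j t_j\m{Q}[\m{x}_j]-\m{Q}\Bigl[\sum_j t_j\m{x}_j\Bigr]
\]
over the probability vectors. If $\g{\eta}\ne\m{0}$ and $\m{1}\tr\g{\eta}=0$,
then the derivative of $\phi$ in the direction $\g{\eta}$ vanishes, and
\[
\phi(\m{t}+\alpha\g{\eta})=\phi(\m{t})
-\alpha^2\m{Q}\Bigl[\sum_j\eta_j\m{x}_j\Bigr].
\]
If $\m{Q}[\sum_j\eta_j\m{x}_j]\le0$, we could increase $\alpha$ until a
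probability vanishes and obtain a maximizer with fewer values. So this quantity
is positive for all such $\g{\eta}$. The $\m{x}_j$ are therefore the vertices of
a positive simplex $\C{S}$, and $\Ec\le\rho(\C{S})^2$.
\end{proof}

\subsection{Lower bound based on the best shift}

By Lemma \ref{variance}, $\Ec$ is the largest trace of
$\g{\Sigma}^{1/2}\m{Q}\g{\Sigma}^{1/2}$. The effect of splitting is to discard
the negative eigenvalues of this matrix. The statement about rank below
reflects the description of undominated splittings in \cite{BL}.

\begin{theorem}
\label{formula}
For a problem of type $(p,q)$, we have
\begin{equation}\label{dc}
\Ed=\max_{\g{\Sigma}\in\C{V}}\;
{\rm tr}_+\bigl(\g{\Sigma}^{1/2}\m{Q}\g{\Sigma}^{1/2}\bigr),
\end{equation}
and $\Ed=r(\m{P})^2$ for a shift $\m{P}$ of rank at most $p$.
\end{theorem}

\begin{proof}
Only the restrictions of $\m{P}$ and $\m{Q}$ to $\C{L}$ matter, so we may assume
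that $\C{L}=\mathbb{R}^n$. The function
$\langle\m{P},\cov\m{X}\rangle=\E\,\m{P}[\m{X}]-\m{P}[\E\m{X}]$ is linear in
$\m{P}$ and, for $\m{P}\succeq\m{0}$, concave on $\C{M}$. By Lemma
\ref{variance} and the minimax theorem,
$\Ed=\max_{\g{\Sigma}}\inf_{\m{P}}\langle\m{P},\g{\Sigma}\rangle$, where $\m{P}$
ranges over the shifts.

Fix $\g{\Sigma}$, and put $\m{P}'=\g{\Sigma}^{1/2}\m{P}\g{\Sigma}^{1/2}$ and
$\m{Q}'=\g{\Sigma}^{1/2}\m{Q}\g{\Sigma}^{1/2}$. In an orthonormal eigenbasis of
$\m{Q}'$, each diagonal entry of $\m{P}'$ is at least the positive part of the
corresponding eigenvalue. Thus
$\langle\m{P},\g{\Sigma}\rangle\ge{\rm tr}_+\m{Q}'$. If $\g{\Sigma}$ is
invertible, equality holds for the shift for which $\m{P}'$ is the positive part
of $\m{Q}'$. Otherwise, use the shift constructed in this way for
$\g{\Sigma}+\epsilon\m{I}$, note that
$\langle\m{P},\g{\Sigma}\rangle\le\langle\m{P},\g{\Sigma}+\epsilon\m{I}\rangle$,
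and let $\epsilon$ tend to 0. This proves (\ref{dc}).

Since $\C{C}$ contains a ball, the continuous function $r(\m{P})$ tends to
infinity with the norm of $\m{P}$. Hence an optimal shift exists. Two positive
semidefinite forms can be diagonalized by one change of basis, so in suitable
coordinates $\m{P}[\m{x}]=\sum\alpha_ix_i^2$ and
$(\m{P}-\m{Q})[\m{x}]=\sum\beta_ix_i^2$ with $\alpha_i,\beta_i\ge0$. Replacing
$\alpha_i$ by $(\alpha_i-\beta_i)_+$ gives a shift which is no larger than
$\m{P}$, and hence optimal. Its rank is at most $p$ by the law of inertia.
\end{proof}

Let $\g{\theta}$ be uniformly distributed on the unit sphere of $\mathbb{R}^p$,
and define
\[
\gamma_p=p\,\E|\theta_1|=\frac{2\,\Gamma(p/2+1)}{\sqrt\pi\,\Gamma((p+1)/2)} .
\]
Thus $\gamma_1=1$, $\gamma_2=4/\pi$, $\gamma_3=3/2$, and
$\gamma_p^2\sim2p/\pi$. This is the projection constant of Euclidean space. The
first half of the next proof adapts the averaging argument for that constant
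\cite{Grunbaum}, and the second half uses the determinant identity behind
volume sampling \cite{DWH}.

\begin{theorem}
\label{main}
For every problem of type $(p,q)$ with $p\ge1$,
\[
\Ec\;\le\;\Ed\;\le\;\min\{\gamma_p^2,\,q+2\}\,\Es
\;\le\;\min\{\gamma_p^2,\,q+2\}\,\Ec .
\]
If $p=1$ or $q=0$, then $\Ed=\Ec$; that is, some $f_{\m{P}}$ has the least error
among all convex underestimates of $f$.
\end{theorem}

\begin{proof}
The first inequality holds because $f_{\m{P}}$ is convex on $\C{C}$, and the last
is part of Lemma \ref{variance}. For the middle one, we may assume $\Ed>0$.

Let $\m{X}$ be a random point whose covariance $\g{\Sigma}$ attains the maximum
in (\ref{dc}). Choose an orthonormal basis $\m{o}_i$ of the range of
$\g{\Sigma}$ consisting of eigenvectors of
$\g{\Sigma}^{1/2}\m{Q}\g{\Sigma}^{1/2}$, with eigenvalues $\mu_i$, and put
$\m{u}_i=\g{\Sigma}^{1/2}\m{o}_i\in\C{L}$. Then
\[
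\m{X}=\E\m{X}+\sum_i\xi_i\m{u}_i,\qquad
\m{Q}\Bigl[\sum_i\alpha_i\m{u}_i\Bigr]=\sum_i\mu_i\alpha_i^2,
\]
where the $\xi_i$ are uncorrelated functions of $\m{X}$ with mean 0 and variance
1. At most $p$ of the $\mu_i$ are positive, and the number $q'$ of negative ones
is at most $q$. Let $\m{Y}\in\mathbb{R}^p$ list the variables
$\sqrt{\mu_i}\,\xi_i$ with $\mu_i>0$, padded with zeros, and let
$\m{Z}\in\mathbb{R}^{q'}$ list the $\xi_i$ with $\mu_i<0$. By (\ref{dc}),
$\E\|\m{Y}\|^2=\Ed$.

Let $\m{x}_j$ be any finite list of values of $\m{X}$, with corresponding values
$\m{y}_j$ and $\m{z}_j$. We claim that
\begin{equation}\label{chord}
\Bigl\|\sum_jt_j\m{y}_j\Bigr\|^2\le\Es\,\|\m{t}\|_1^2
\quad\mbox{whenever}\quad \sum_jt_j=0\mbox{ and }\sum_jt_j\m{z}_j=\m{0}.
\end{equation}
Put $\m{v}=\sum_jt_j\m{x}_j$. The two conditions give
$\m{Q}[\m{v}]=\|\sum_jt_j\m{y}_j\|^2$. The positive and the negative $t_j$ each
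have total magnitude $\|\m{t}\|_1/2$, so
$\m{v}=\|\m{t}\|_1(\m{a}-\m{b})/2$ with $\m{a},\m{b}\in\C{C}$. This proves
(\ref{chord}). We apply it with two choices of $\m{t}$.

First, list all values of $\m{X}$, with probabilities $\pi_j$. For a unit vector
$\g{\theta}\in\mathbb{R}^p$, take $t_j=\pi_j\g{\theta}\tr\m{y}_j$. The
conditions in (\ref{chord}) hold because $\m{Y}$ has mean zero and is
uncorrelated with $\m{Z}$. With $\m{R}=\E\m{YY}\tr$, we obtain
\[
\m{R}[\g{\theta}]\le\|\m{R}\g{\theta}\|\le\Es^{1/2}\,\E|\g{\theta}\tr\m{Y}| .
\]
The trace of $\m{R}$ is $\Ed$, so averaging over $\g{\theta}$ gives
\[
\frac{\Ed}{p}\le\Es^{1/2}\,\frac{\gamma_p}{p}\,\E\|\m{Y}\|
\le\frac{\gamma_p}{p}\,(\Es\Ed)^{1/2}.
\]
Hence $\Ed\le\gamma_p^2\Es$.

Second, let $s=q'+2$ and let $\m{x}_1,\ldots,\m{x}_s$ be independent copies of
$\m{X}$. Form the $s\times s$ matrix with rows $(1,\m{z}_j\tr,\eta_j)$, where
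the $\eta_j$ are indeterminates, and write its determinant as
$\sum_jt_j\eta_j$. The conditions in (\ref{chord}) hold because a determinant
with two equal columns vanishes. Now suppose that the rows of a $k\times k$
matrix are independent and that each has second moment matrix $\m{I}$. The
$k!$ terms in the expansion of its determinant are then orthonormal, so the
determinant has mean square $k!$. Apply this to the cofactors $t_j$, and to the
full determinant with a variable $\xi_i$, $\mu_i>0$, in the last column. We get
\[
\E\,t_j^2=(s-1)!\qquad\mbox{and}\qquad
\E\Bigl\|\sum_jt_j\m{y}_j\Bigr\|^2=s!\,\Ed .
\]
Since $\|\m{t}\|_1^2\le s\|\m{t}\|^2$, taking expectations in (\ref{chord})
yields $s!\,\Ed\le s\cdot s!\,\Es$. Hence $\Ed\le(q+2)\Es$.

If $p=1$, then $\Ed=\Ec$ because $\gamma_1=1$. If $q=0$, then the matrices in
(\ref{dc}) are positive semidefinite, and (\ref{dc}) agrees with the formula for
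$\Ec$ in Lemma \ref{variance}. An optimal shift exists by Theorem \ref{formula}.
\end{proof}

\begin{remark}
For $f(\m{x})=-\|\m{x}\|^2$, the shift $\m{P}=\m{I}$ is optimal and $f_{\m{P}}$
is the affine function of Theorem \ref{HPZ}. Thus that theorem is the case
$\m{Q}=\m{I}$ of Theorem \ref{main}.
\end{remark}

\begin{remark}
The feasible set of (\ref{QP}) has binary vertices. A variable in $[0,1]$ with
mean $x$ has variance at most $x(1-x)$, with equality when it is binary. So for
a diagonal $\g{\Lambda}\succeq\m{0}$, Lemma \ref{variance} gives
\[
r(\g{\Lambda})^2=\max_{\m{x}\in\C{C}}\sum_i\lambda_ix_i(1-x_i).
\]
The radius left undetermined at the end of \cite[\S3.2]{HPZ} is thus found by
convex quadratic programming.
\end{remark}

\begin{remark}
The best shift can be far better than those in \cite{HPZ}. Take two disjoint
cliques of size $n/2$ with unit weights, $\m{D}=\m{I}$, and $1\le l=u\le n/2$.
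Both shifts in \cite{HPZ} equal $(n/2)\m{I}$, with error $u(n-u)/2$. The shift
$\m{P}=\m{Q}$ has error $u^2/2$, which is smaller by the factor $(n-u)/u$.
\end{remark}

\subsection{Lower bound based on a semidefinite program}
\label{SDP}

We now suppose that
\[
\C{C}=\{\m{x}:\m{0}\le\m{x}\le\m{1},\;\m{Bx}=\m{b}\},
\]
where $\m{B}$ has $k$ rows, and that some $\bar{\m{x}}\in\C{C}$ has all its
components in $[\beta,1-\beta]$, with $\beta>0$. Then $\C{L}$ is the null space
of $\m{B}$. Problem (\ref{QP}) with $0<l+u<2n$ has this form with $k=1$, after a
scaled slack variable is added if $l<u$. We can take $\beta=1/2$ when $l+u=n$.

Consider the semidefinite program
\begin{equation}\label{sdp}
\mbox{minimize }\;\sum_i\lambda_i\quad\mbox{subject to }\;
\g{\Lambda}={\rm diag}(\g{\lambda})\mbox{ is a shift}.
\end{equation}
This is the program of \cite[\S3.2]{HPZ} with convexity required only along
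$\C{L}$, as in \cite{BEP,NRS}. Its dual is
\begin{equation}\label{dual}
\mbox{maximize }\;\langle\m{Q},\m{W}\rangle\quad\mbox{subject to }\;
\m{W}\succeq\m{0},\;\;{\rm range}\,\m{W}\subset\C{L},\;\;w_{ii}\le1 .
\end{equation}
Written in a basis of $\C{L}$, both programs are strictly feasible. So they have
solutions $\g{\Lambda}$ and $\m{W}$ with a common value $\sigma$.

The proofs in \cite{NRT,Megretski,CW} scale or clip a random vector with
covariance $\m{W}$, at a level determined by $n$. We clip at a lower level, and
then move the result into a subspace on which $\m{Q}$ is not too negative. For
related forms of Grothendieck's theorem on large subspaces of $L_\infty$, see
\cite[Ch.~6]{Pisier}.

\begin{theorem}
\label{box}
Let $M\ge1$, and let $m\ge\max\{1,k\}$ be an integer such that the restriction of
$\m{Q}+(M-1)\g{\Lambda}$ to $\C{L}$ has at most $m-k$ negative eigenvalues. Put
\[
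K=\Bigl(4+\sqrt{2\ln(mM)}\Bigr)^2 .
\]
There exists $\m{v}\in\C{L}$ with $\|\m{v}\|_\infty\le1$ and
$\m{Q}[\m{v}]\ge\sigma/K$. Consequently,
\begin{equation}\label{boxbound}
\Ed\le r(\g{\Lambda})^2\le\frac{\sigma}{4}\le\frac{K}{4\beta^2}\,\Ec .
\end{equation}
\end{theorem}

\begin{proof}
The first assertion implies (\ref{boxbound}). Indeed, the image of the unit box
under $\g{\Lambda}^{1/2}$ lies in a sphere of squared radius $\sigma/4$, and
$\bar{\m{x}}\pm\beta\m{v}\in\C{C}$ gives $\Ec\ge\Es\ge\beta^2\sigma/K$.

The case $\sigma=0$ is trivial, so we scale to $\sigma=1$. Define the seminorm
$|\m{x}|=\g{\Lambda}[\m{x}]^{1/2}$, which is at most $\|\m{x}\|_\infty$, and the
matrix $\m{N}=\g{\Lambda}-\m{Q}$, which is positive semidefinite on $\C{L}$.
From $1=\langle\m{Q},\m{W}\rangle\le\langle\g{\Lambda},\m{W}\rangle\le1$ we get
$\langle\g{\Lambda},\m{W}\rangle=1$ and $\langle\m{N},\m{W}\rangle=0$. Hence
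\begin{equation}\label{null}
\m{N}[\m{x}]=\m{N}[\m{x}-\m{g}]\quad\mbox{for all }\m{x}\in\C{L}
\mbox{ and }\m{g}\in{\rm range}\,\m{W}.
\end{equation}

We first construct the subspace. By hypothesis, there are matrices $\m{U}$ and
$\m{V}$, the latter with at most $m-k$ rows, such that
\[
M|\m{x}|^2-\m{N}[\m{x}]=\|\m{Ux}\|^2-\|\m{Vx}\|^2\quad\mbox{for }\m{x}\in\C{L}.
\]
The left side is nonnegative on the range of $\m{W}$. So on this range,
$\m{Vx}=\g{\Gamma}\m{Ux}$ for a linear map $\g{\Gamma}$ of norm at most 1.
Extend $\g{\Gamma}$ by zero on the orthogonal complement of its domain, and put
\begin{equation}\label{F}
\C{F}=\{\m{x}\in\C{L}:\m{Vx}=\g{\Gamma}\m{Ux}\}.
\end{equation}
Then $\C{F}$ contains the range of $\m{W}$, $\dim\C{F}^\perp\le m$, and
$\m{N}[\m{x}]\le M|\m{x}|^2$ on $\C{F}$.

Next, take an Auerbach basis of $\C{F}^\perp$, that is, a basis $\m{a}^j$ with
$\|\m{a}^j\|_1=1$ spanning a parallelepiped of largest volume. By Cramer's rule,
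the coefficients of any $\m{a}\in\C{F}^\perp$ in this basis have magnitude at
most $\|\m{a}\|_1$. With $\nu_i=\sum_j|a^j_i|$, it follows that
\begin{equation}\label{weights}
\sum_i\nu_i\le m\qquad\mbox{and}\qquad
|a_i|\le\nu_i\|\m{a}\|_1\quad\mbox{for all }\m{a}\in\C{F}^\perp .
\end{equation}

Set $t=\sqrt{2\ln(mM)}$ and $T=t+3$. Let $\m{g}$ be a centered Gaussian vector
with covariance $\m{W}$, let $\bar{\m{g}}$ be obtained by clipping its components
to $[-T,T]$, and put $\m{h}=\m{g}-\bar{\m{g}}$. Let $\m{z}$ be a point of
$\C{F}$ nearest to $\bar{\m{g}}$ in the maximum norm. Since $\m{g}\in\C{F}$,
linear programming duality and (\ref{weights}) give
\[
\|\m{z}-\bar{\m{g}}\|_\infty
=\max\{\m{a}\tr\m{h}:\m{a}\in\C{F}^\perp,\;\|\m{a}\|_1\le1\}
\le\delta:=\sum_i\nu_i|h_i| .
\]
Thus $\|\m{z}\|_\infty\le T+\delta$ and $|\m{z}-\m{g}|\le\delta+|\m{h}|$.

Put $\m{v}=\m{z}/\|\m{z}\|_\infty$ if $\m{Q}[\m{z}]>0$, and $\m{v}=\m{0}$
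otherwise. Let $\omega=\m{Q}[\m{v}]^{1/2}$, so that $\omega\le|\m{v}|\le1$. By
(\ref{null}),
\[
|\m{z}|^2=\m{Q}[\m{z}]+\m{N}[\m{z}-\m{g}]
\le\omega^2(T+\delta)^2+M|\m{z}-\m{g}|^2 .
\]
Taking square roots and using $|\m{g}|\le|\m{z}|+|\m{z}-\m{g}|$, we obtain
\begin{equation}\label{key}
|\m{g}|\le\omega T+3\sqrt M\,\delta+2\sqrt M\,|\m{h}| .
\end{equation}

It remains to estimate the last two terms. For a standard normal variable $\xi$,
integration by parts gives
\[
\epsilon:=\E\bigl[\,|\xi|\,(|\xi|-T)_+\bigr]=\Pr(|\xi|>T)\le e^{-T^2/2}.
\]
Fix $i$ with $w_{ii}>0$; for the other indices $h_i=0$. Write
$g_i=\sqrt{w_{ii}}\,\xi$, so that $|h_i|\le(|\xi|-T)_+$ and
$\E h_i^2\le\epsilon$. We also have $\m{g}=\xi\m{u}+\m{g}'$, where $\m{u}$ is
fixed and $\m{g}'$ is centered and independent of $\xi$. Since
$|\m{u}|^2+\E|\m{g}'|^2=\E|\m{g}|^2=1$, the conditional mean of $|\m{g}|^2$
given $\xi$ is at most $\xi^2$ whenever $|\xi|\ge1$. The conditional mean of
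$|\m{g}|$ is then at most $|\xi|$, and so $\E(|\m{g}|\,|h_i|)\le\epsilon$.
Summing with the weights $\lambda_i$ and $\nu_i$, respectively, we find
\[
\E|\m{h}|^2\le\epsilon\qquad\mbox{and}\qquad\E(|\m{g}|\,\delta)\le m\epsilon .
\]

Multiply (\ref{key}) by $|\m{g}|$ and take expectations. By the Cauchy--Schwarz
inequality, and since $m,M\ge1$,
\[
1\le T(\E\omega^2)^{1/2}+3mM\epsilon+2\sqrt{mM\epsilon}.
\]
Because $mM\epsilon\le e^{-3t-9/2}$, the last two terms add up to at most
\[
(3e^{-9/2}+2e^{-9/4})\,e^{-t}\le\frac{e^{-t}}{4}\le\frac{1}{t+4}.
\]
Hence $T(\E\omega^2)^{1/2}\ge(t+3)/(t+4)$, which means that
\begin{equation}\label{mean}
\E\,\m{Q}[\m{v}]\ge\sigma/K .
\end{equation}
Some realization of $\m{v}$ has the required property.
\end{proof}

Two choices of $m$ and $M$ can be made without knowing $\g{\Lambda}$.

\begin{corollary}
\label{choices}
Theorem $\ref{box}$ applies with
\begin{itemize}
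\item[{\rm (a)}] $mM=\max\{1,q+k\}$, if the problem has type $(p,q)$;
\item[{\rm (b)}] $mM=\chi\max\{1,k\chi\}$, if $\m{Q}=\m{A}+\m{D}$, where
$\m{D}\succeq\m{0}$ is diagonal and $\m{A}$ is the weight matrix of a graph with
a proper coloring in $\chi\ge2$ colors.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $M=1$. For (b), take $M=\chi$. The matrix
$\m{N}=\g{\Lambda}-\m{Q}$ is positive semidefinite on a subspace of codimension
at most $k$. So $\m{N}=\m{N}_1-\m{N}_2$, where $\m{N}_1,\m{N}_2\succeq\m{0}$ and
$\m{N}_2$ has rank at most $k$. Let $G_{ij}=\chi-1$ if $i$ and $j$ have the same
color, and $G_{ij}=-1$ otherwise. Then $\m{G}\succeq\m{0}$ has rank at most
$\chi-1$. With $\circ$ denoting the entrywise product,
\[
\m{Q}+(\chi-1)\g{\Lambda}=\m{G}\circ\m{N}+\chi\m{D}
=(\m{G}\circ\m{N}_1+\chi\m{D})-\m{G}\circ\m{N}_2 .
\]
The first term is positive semidefinite by Schur's product theorem, and the
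second has rank at most $k(\chi-1)$. Hence there are at most $k\chi-k$ negative
eigenvalues.
\end{proof}

\begin{remark}
Let $k=0$. Part (a) gives a constant ratio for $q=0$, as in \cite{Nesterov},
where the constant is better. It replaces the $O(\log n)$ of
\cite{NRT,Megretski,CW} by $O(\log(q+2))$. In the proof of (b), the rank of
$\m{G}$ is now irrelevant, and any $\m{G}\succeq\m{0}$ with diagonal entries
$M-1$ and with entries $-1$ on the edges will do. The least such $M$ is the
Lov\'asz number of the complement, which gives the bound of \cite{AMMN}.
\end{remark}

\section{Rounding algorithm}
\label{rounding}

For graph bisection, the errors studied above determine the gap between the
lower bound and the minimum cut. Let $l=u=n/2$ in (\ref{QP}), and define
\[
\C{B}=\{\m{v}:\|\m{v}\|_\infty\le1,\;\m{1}\tr\m{v}=0\},\qquad f_0=f(\m{1}/2).
\]
The feasible points are $\m{x}=(\m{1}+\m{v})/2$ with $\m{v}\in\C{B}$. By
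symmetry, the smallest sphere containing $\m{P}^{1/2}\C{C}$ is centered at
$\m{P}^{1/2}\m{1}/2$. Therefore
\[
f(\m{x})=f_0-\tfrac14\m{Q}[\m{v}],\qquad
f_{\m{P}}(\m{x})=f_0+\tfrac14(\m{P}-\m{Q})[\m{v}]-r(\m{P})^2 .
\]
If Opt is the weight of a minimum bisection and $LB(\m{P})$ is the minimum of
$f_{\m{P}}$ over $\C{C}$, then
\begin{equation}\label{gaps}
f_0-{\rm Opt}=\tfrac14\max_{\m{v}\in\C{B}}\m{Q}[\m{v}]=\Es,\qquad
f_0-LB(\m{P})=\tfrac14\max_{\m{v}\in\C{B}}\m{P}[\m{v}]=r(\m{P})^2 .
\end{equation}
The proof of Theorem \ref{box} suggests the following procedure, in which $m$
and $M$ are the better of the two choices in Corollary \ref{choices}.
\bigskip

\begin{itemize}
\item[] \hspace{-.2in}\textbf{Clip and correct (CC)}
\item[1.] Solve (\ref{sdp}) and (\ref{dual}), and form the subspace $\C{F}$ in
(\ref{F}).
\item[2.] Draw a centered Gaussian vector with covariance $\m{W}$, and clip its
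components at the level $3+\sqrt{2\ln(mM)}$.
\item[3.] By linear programming, find a point $\m{z}\in\C{F}$ nearest to the
clipped vector in the maximum norm. Put $\m{v}=\m{z}/\|\m{z}\|_\infty$ if
$\m{Q}[\m{z}]>0$, and $\m{v}=\m{0}$ otherwise.
\item[4.] Move $(\m{1}+\m{v})/2$ to a binary feasible point $\m{y}$ by
\cite[Cor.~2.2]{HPZ}.
\end{itemize}
\bigskip

\begin{corollary}
\label{bisection}
Suppose that a bisection problem satisfies $(\ref{dcond})$, has type $(p,q)$,
and comes with a proper coloring in $\chi\ge2$ colors. Let
$K=(4+\sqrt{2\ln\min\{q+1,\chi^2\}})^2$. Then
\[
LB(\g{\Lambda})\le{\rm Opt}\le\E f(\m{y})\le
f_0-\frac{f_0-LB(\g{\Lambda})}{K}.
\]
\end{corollary}

\begin{proof}
Since $\C{B}$ contains a vector of signs, (\ref{gaps}) gives
$f_0-LB(\g{\Lambda})=\sigma/4$. Step 4 does not increase $f$, so
$f(\m{y})\le f_0-\m{Q}[\m{v}]/4$. Now use (\ref{mean}) with $k=1$.
\end{proof}

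For planar graphs and for graphs of bounded degree, $K$ is bounded
independently of $n$ and of the weights.

\section{Sharpness of the bounds}
\label{sharp}

For $p\ge1$ and $q\ge0$, let $\kappa(p,q)$ be the least constant such that
$\Ed\le\kappa(p,q)\Ec$ for all problems of type $(p,q)$. It is nondecreasing in
both arguments. Our examples are concave along a subspace and steeply convex
across it.

\begin{lemma}
\label{steep}
Let $\m{G}$ be a matrix with $p$ rows, and let $\C{F}$ be a subspace of
codimension $q$ in $\C{L}$. Suppose that
\begin{itemize}
\item[{\rm (i)}] the image under $\m{G}$ of each slice $\C{C}\cap(\m{x}+\C{F})$
lies in a sphere of radius $\rho$;
\item[{\rm (ii)}] $r(\m{P})^2\ge\alpha$ whenever $\m{P}\succeq\m{0}$ and
$\m{P}[\m{v}]\ge\|\m{Gv}\|^2$ on $\C{F}$.
\end{itemize}
Then $\kappa(p,q)\ge\alpha/\rho^2$.
\end{lemma}

\begin{proof}
Let $\g{\Pi}$ be the orthogonal projector onto $\C{F}^\perp$, and take
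$\m{Q}=\m{G}\tr\m{G}-\tau\g{\Pi}$ with $\tau>0$. This problem has type $(p,q)$,
and $\Ed\ge\alpha$ by (ii). Choose $\g{\Sigma}_\tau\in\C{V}$ with
$\Ec=\langle\m{Q},\g{\Sigma}_\tau\rangle$. Since $\Ec\ge0$ and $\C{V}$ is
bounded, $\langle\g{\Pi},\g{\Sigma}_\tau\rangle\to0$ as $\tau\to\infty$. Along a
subsequence, $\g{\Sigma}_\tau$ converges to some $\g{\Sigma}\in\C{V}$ with range
in $\C{F}$. A random point with this covariance stays in one slice, so
$\langle\m{G}\tr\m{G},\g{\Sigma}\rangle\le\rho^2$ by (i). Hence
$\limsup\Ec\le\rho^2$ along the subsequence.
\end{proof}

We use two facts from convex geometry. The first is Linhart's inequality
\cite{Linhart}, which says that segments have the least mean width for a given
circumradius. That is, if the smallest sphere containing a compact convex set
$\C{K}\subset\mathbb{R}^p$ has radius $R$, then the support function
$h_{\C{K}}(\g{\theta})=\max_{\m{y}\in\C{K}}\g{\theta}\tr\m{y}$ has average at
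least $R\gamma_p/p$ over the unit sphere. The second is Kashin's theorem
\cite{Kashin}: there is a constant $c_0>0$ such that, for each $s$, some
$s$-dimensional subspace of $\mathbb{R}^{2s}$ satisfies
$\|\m{v}\|_1\ge c_0\sqrt s\,\|\m{v}\|$ for all its elements.

\begin{theorem}
\label{kappa}
The constants $\kappa(p,q)$ have the following properties:
\begin{itemize}
\item[{\rm (a)}] $\kappa(p,q)=1$ if and only if $p=1$ or $q=0$.
\item[{\rm (b)}] $\lim_{q\to\infty}\kappa(p,q)=\gamma_p^2$ for every $p$.
\item[{\rm (c)}] $\kappa(p,q)\ge c\min\{p,q+2\}$ for an absolute constant $c>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By Theorem \ref{main} and monotonicity, it suffices to show that
$\kappa(2,1)>1$. Let $\C{C}$ be the convex hull of
\[
(\pm1,0,1),\qquad(0,\pm1,-1),\qquad(3/4,3/4,0).
\]
Take $\m{Gx}=(x_1,x_2)$ and $\C{F}=\{\m{x}:x_3=0\}$. The top and bottom slices
have radius 1. The middle slice is the convex hull of $[-1/2,1/2]^2$ and
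$(3/4,3/4)$, and it lies within distance 1 of $(1/8,1/8)$. Every other slice is
a Minkowski convex combination of the middle slice and the top or bottom one.
Thus (i) holds with $\rho=1$.

Give the last vertex probability $1/18$, and the other four equal
probabilities. Then $x_3$ is uncorrelated with $x_1$ and $x_2$, whose variances
add up to $1+1/288$. By Lemma \ref{variance}, (ii) holds with $\alpha=1+1/288$.

(b) Let $p\ge2$ and $0<\epsilon<\gamma_p/p$. Choose unit vectors
$\g{\theta}_1,\ldots,\g{\theta}_N\in\mathbb{R}^p$ and probabilities $\pi_i>0$
such that $\sum\pi_i\phi(\g{\theta}_i)$ is within $\epsilon$ of the spherical
average of $\phi$, for every function $\phi$ with Lipschitz constant 1. A
partition of the sphere into small cells provides such a choice. After averaging
over the signed permutations of the coordinates, we also have
\[
\sum_i\pi_i\g{\theta}_i=\m{0}\qquad\mbox{and}\qquad
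\sum_i\pi_i\g{\theta}_i\g{\theta}_i\tr=\m{I}/p .
\]
Let $\C{C}$ be the simplex of probability vectors in $\mathbb{R}^N$, let $\m{G}$
have columns $\g{\theta}_i$, and let $\m{H}$ have rows $p\pi_i\g{\theta}_i\tr$.
Then $\m{GH}=\m{I}$, and the range $\C{F}$ of $\m{H}$ lies in $\C{L}$.

The slice through $\m{x}\in\C{C}$ is $\m{x}-\m{H}\C{K}$, where
$\C{K}=\{\m{y}:\m{Hy}\le\m{x}\}$, and its image under $\m{G}$ is
$\m{Gx}-\C{K}$. Since $p\pi_ih_{\C{K}}(\g{\theta}_i)\le x_i$, we have
$\sum\pi_ih_{\C{K}}(\g{\theta}_i)\le1/p$. This sum does not change when $\C{K}$
is translated. Move the center of its smallest enclosing sphere, of radius $R$,
to the origin. Then $h_{\C{K}}$ has Lipschitz constant $R$, and Linhart's
inequality gives $R(\gamma_p/p-\epsilon)\le1/p$. So (i) holds with
$\rho=1/(\gamma_p-p\epsilon)$.

Let $\m{X}=\m{e}_i$ with probability $\pi_i$, and put $\m{Y}=\m{GX}$. We have
$\E\m{Y}=\m{0}$ and $\E\m{XY}\tr=\m{H}/p=\m{H}\,\E\m{YY}\tr$. Thus
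$\m{X}-\m{HY}$ is uncorrelated with $\m{Y}$. For $\m{P}$ as in (ii), it follows
that
\[
r(\m{P})^2\ge\langle\m{P},\cov\m{X}\rangle\ge\E\,\m{P}[\m{HY}]
\ge\E\|\m{Y}\|^2=1 .
\]
Hence $\kappa(p,N-1-p)\ge(\gamma_p-p\epsilon)^2$. Let $\epsilon$ tend to 0 and
use Theorem \ref{main}.

(c) The case $q=0$ is trivial. Otherwise let $s=\min\{p,q\}$, so that
$\min\{p,q+2\}\le3s$. Let $\C{C}$ be the unit ball of $\|\cdot\|_1$ in
$\mathbb{R}^{2s}$, let $\C{F}$ be Kashin's subspace, and let the rows of $\m{G}$
be an orthonormal basis of $\C{F}$. Each slice has diameter at most
$\rho=2/(c_0\sqrt s)$. A matrix $\m{P}$ as in (ii) has trace at least $s$. Since
$\pm\m{e}_i\in\C{C}$, we get $r(\m{P})^2\ge\max_i\m{P}[\m{e}_i]\ge1/2$.
Therefore $\kappa(p,q)\ge\kappa(s,s)\ge c_0^2s/8$.
\end{proof}

Finally, we show that the factor $(2+o(1))\ln q$ in Corollary \ref{bisection}
cannot be reduced, even if nondiagonal shifts are allowed. For diagonal shifts
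on a cube, the logarithmic order is due to \cite{AMMN}. We need Kolmogorov's
lower tail bound \cite[Lemma~8.1]{LT}: for each $\eta>0$, there are
$T_0,\delta_0>0$ such that a vector $\g{\zeta}$ of independent random signs
satisfies
\begin{equation}\label{tail}
\Pr(\g{\zeta}\tr\m{y}>T)\ge e^{-(1+\eta)T^2/2}
\quad\mbox{if }\|\m{y}\|=1,\;\;T\ge T_0,\;\;T\|\m{y}\|_\infty\le\delta_0 .
\end{equation}

\begin{theorem}
\label{logsharp}
For each $\epsilon\in(0,1)$ and all sufficiently large $q$, there is a bisection
problem with positive edge weights, satisfying $(\ref{dcond})$, such that
$\m{A}+\m{D}$ has at most $q$ negative eigenvalues and every shift $\m{P}$
satisfies
\[
f_0-LB(\m{P})>(2-\epsilon)(\ln q)(f_0-{\rm Opt}).
\]
In particular, $\Ed>(1-\epsilon/2)(\ln q)\Ec$.
\end{theorem}

\begin{proof}
Choose $\eta>0$ with $2/(1+2\eta)>2-\epsilon$. Define $T$ by
$(1+2\eta)T^2=2\ln q$, and let $s=\lceil T^7\rceil$. The set of unit vectors
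$\m{y}\in\mathbb{R}^s$ with $\|\m{y}\|_\infty\le T^{-2}$ contains an
$s^{-1/2}$-net with at most $(3\sqrt s)^s$ points. Let $\m{S}$ be a $q\times s$
matrix of independent random signs. By (\ref{tail}), the probability that
$\|\m{Sy}\|_\infty\le T$ at some net point is at most
\[
(3\sqrt s)^s\exp\bigl(-e^{\eta T^2/2}\bigr),
\]
which is less than 1 for large $q$. Fix an $\m{S}$ for which this does not
happen, and let $\m{H}$ be the $(q+s)\times s$ matrix obtained by appending the
rows of $T^3\m{I}$ to $\m{S}$. Then
\begin{equation}\label{embed}
\|\m{Hy}\|_\infty\ge(T-1)\|\m{y}\|\quad\mbox{for all }\m{y}.
\end{equation}
For a unit vector with $\|\m{y}\|_\infty>T^{-2}$, this is due to the appended
rows. For the other unit vectors, it follows from the net, because the rows of
$\m{S}$ have length $\sqrt s$.

Let $\m{G}$ be a left inverse of $\m{H}$, let $\g{\Pi}$ project orthogonally onto
the complement of the range of $\m{H}$, and put
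$\m{Q}_0=\m{G}\tr\m{G}-\tau\g{\Pi}$. This matrix has at most $q$ negative
eigenvalues. By (\ref{embed}) and compactness, we can fix $\tau$ so large that
\begin{equation}\label{small}
\m{Q}_0[\m{w}]\le(T-2)^{-2}\quad\mbox{whenever }\|\m{w}\|_\infty\le1 .
\end{equation}

Suppose that $\m{P}_0\succeq\m{0}$ and $\m{P}_0-\m{Q}_0\succeq\m{0}$, and let
$\alpha$ be the maximum of $\m{P}_0[\m{w}]$ for $\|\m{w}\|_\infty\le1$. Averaging
over the sign vectors shows that the trace of $\m{P}_0$ is at most $\alpha$. So
$\m{P}_0[\m{e}_{q+j}]\le\alpha/s$ for some $j$ with $1\le j\le s$. The vector
$\m{He}_j$ is the sum of $T^3\m{e}_{q+j}$ and a vector of maximum norm 1, and
$\m{Q}_0[\m{He}_j]=1$. The triangle inequality yields
\begin{equation}\label{large}
1\le\m{P}_0[\m{He}_j]^{1/2}\le\sqrt\alpha\,(1+T^3/\sqrt s)
\le\sqrt\alpha\,(1+T^{-1/2}).
\end{equation}

We now turn $\m{Q}_0$ into a graph. For an even integer $h$, let $n=h(q+s)$. Let
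$\m{J}$ be an $n\times(q+s)$ matrix whose columns have disjoint supports, each
with $h/2$ entries $1$ and $h/2$ entries $-1$. Then $\m{J}$ maps the cube
$\|\m{w}\|_\infty\le1$ into $\C{B}$, $\m{J}\tr/h$ maps $\C{B}$ into that cube,
and $\m{J}\tr\m{J}=h\m{I}$. Let $b$ be the largest magnitude of an entry of
$\m{Q}_0/h^2$, and define the weights and the diagonal by
\[
\m{Q}=\m{A}+\m{D}=h^{-2}\m{J}\m{Q}_0\m{J}\tr+2b\,(\m{I}+\m{11}\tr).
\]
The off-diagonal entries lie in $[b,3b]$ and the diagonal entries in $[3b,5b]$.
Thus the weights are positive and (\ref{dcond}) holds. Moreover, $\m{Q}$ has at
most $q$ negative eigenvalues.

Since $bn\to0$ as $h\to\infty$, (\ref{gaps}) and (\ref{small}) give, for large
$h$,
\[
4(f_0-{\rm Opt})\le(T-2)^{-2}+2bn\le(T-3)^{-2}.
\]
If $\m{P}$ is a shift, then $\m{P}_0=\m{J}\tr\m{PJ}$ satisfies the assumptions
that led to (\ref{large}). Hence
\[
4(f_0-LB(\m{P}))\ge(1+T^{-1/2})^{-2}.
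\]
The quotient of these two bounds is $(1-o(1))T^2$, which exceeds
$(2-\epsilon)\ln q$ for large $q$. The last assertion follows by taking an
optimal shift and using (\ref{gaps}) and $\Ec\le2\Es$.
\end{proof}

\section{Conclusions}
\label{conclusions}

The smallest sphere theorem of \cite{HPZ} has been extended to indefinite
quadratics. With the best shift, linearizing the concave part gives an optimal
convex underestimate on every compact convex set when there is at most one
concave direction or no convex direction, and for no other type $(p,q)$. In
general, the worst loss has order $\min\{p,q+2\}$, and its supremum over $q$ is
exactly $\gamma_p^2$. For graph bisection, the loss is only logarithmic in $q$,
or in the chromatic number. In terms of $q$, the diagonal shift from a
semidefinite program has asymptotically the best worst-case guarantee for the
minimum cut of any shift.

The exact value of $\kappa(p,q)$ for $p\ge2$ and $q\ge1$ remains undetermined.
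The results concern the quality of the lower bounds. We do not claim an
efficient method for finding the best shift on a general convex set, or a bound
on the size of the branch and bound tree.

\begin{thebibliography}{99}

\bibitem{AMMN}
{\sc N.~Alon, K.~Makarychev, Y.~Makarychev, and A.~Naor}, {\em Quadratic forms
on graphs}, Invent. Math., 163 (2006), pp.~499--522.

\bibitem{AB}
{\sc K.~M. Anstreicher and S.~Burer}, {\em D.C. versus copositive bounds for
standard QP}, J. Global Optim., 33 (2005), pp.~299--312.

\bibitem{AX}
{\sc Y.~Ao and Y.~Xia}, {\em The optimal D.C. bound is dominated by the
reciprocal of the Lov\'asz theta number}, arXiv:2611.29895, 2026.

\bibitem{BEP}
{\sc A.~Billionnet, S.~Elloumi, and M.-C. Plateau}, {\em Improving the
performance of standard solvers for quadratic 0-1 programs by a tight convex
reformulation: The QCR method}, Discrete Appl. Math., 157 (2009),
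pp.~1185--1197.

\bibitem{BL}
{\sc I.~M. Bomze and M.~Locatelli}, {\em Undominated d.c. decompositions of
quadratic functions and applications to branch-and-bound approaches}, Comput.
Optim. Appl., 28 (2004), pp.~227--245.

\bibitem{CW}
{\sc M.~Charikar and A.~Wirth}, {\em Maximizing quadratic programs: Extending
Grothendieck's inequality}, in Proc. 45th IEEE Symposium on Foundations of
Computer Science, 2004, pp.~54--60.

\bibitem{DWH}
{\sc M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu}, {\em Unbiased estimators for
random design regression}, J. Mach. Learn. Res., 23 (2022).

\bibitem{GG}
{\sc D.~J.~H. Garling and Y.~Gordon}, {\em Relations between some constants
associated with finite dimensional Banach spaces}, Israel J. Math., 9 (1971),
pp.~346--361.

\bibitem{Grunbaum}
{\sc B.~Gr\"unbaum}, {\em Projection constants}, Trans. Amer. Math. Soc., 95
(1960), pp.~451--465.

\bibitem{HK}
{\sc W.~W. Hager and Y.~Krylyuk}, {\em Graph partitioning and continuous
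quadratic programming}, SIAM J. Discrete Math., 12 (1999), pp.~500--523.

\bibitem{HPZ}
{\sc W.~W. Hager, D.~T. Phan, and H.~Zhang}, {\em An exact algorithm for graph
partitioning}, arXiv:0912.1664, 2009.

\bibitem{KKV}
{\sc N.~Kalton, S.~V. Konyagin, and L.~Vesel\'y}, {\em Delta-semidefinite and
delta-convex quadratic forms in Banach spaces}, Positivity, 12 (2008),
pp.~221--240.

\bibitem{Kashin}
{\sc B.~S. Kashin}, {\em Diameters of some finite-dimensional sets and classes
of smooth functions}, Izv. Akad. Nauk SSSR Ser. Mat., 41 (1977), pp.~334--351.

\bibitem{LT}
{\sc M.~Ledoux and M.~Talagrand}, {\em Probability in Banach Spaces}, Springer,
Berlin, 1991.

\bibitem{LM}
{\sc T.~Lim and R.~J. McCann}, {\em Geometrical bounds for variance and
recentered moments}, Math. Oper. Res., 47 (2022), pp.~286--296.

\bibitem{Linhart}
{\sc J.~Linhart}, {\em Kantenl\"angensumme, mittlere Breite und Umkugelradius
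konvexer K\"orper}, Arch. Math., 29 (1977), pp.~558--560.

\bibitem{Megretski}
{\sc A.~Megretski}, {\em Relaxations of quadratic programs in operator theory
and system analysis}, in Systems, Approximation, Singular Integral Operators,
and Related Topics, Birkh\"auser, Basel, 2001, pp.~365--392.

\bibitem{MS}
{\sc T.~S. Motzkin and E.~G. Straus}, {\em Maxima for graphs and a new proof of
a theorem of Tur\'an}, Canad. J. Math., 17 (1965), pp.~533--540.

\bibitem{NRT}
{\sc A.~Nemirovski, C.~Roos, and T.~Terlaky}, {\em On maximization of quadratic
form over intersection of ellipsoids with common center}, Math. Program., 86
(1999), pp.~463--473.

\bibitem{Nesterov}
{\sc Yu.~Nesterov}, {\em Semidefinite relaxation and nonconvex quadratic
optimization}, Optim. Methods Softw., 9 (1998), pp.~141--160.

\bibitem{NRS}
{\sc C.~J. Nohra, A.~U. Raghunathan, and N.~V. Sahinidis}, {\em Spectral
relaxations and branching strategies for global optimization of mixed-integer
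quadratic programs}, arXiv:2010.04822, 2020.

\bibitem{Pisier}
{\sc G.~Pisier}, {\em Factorization of Linear Operators and Geometry of Banach
Spaces}, CBMS Regional Conf. Ser. in Math. 60, AMS, Providence, RI, 1986.

\bibitem{Sion}
{\sc M.~Sion}, {\em On general minimax theorems}, Pacific J. Math., 8 (1958),
pp.~171--176.

\bibitem{SWMF}
{\sc A.~Skj\"al, T.~Westerlund, R.~Misener, and C.~A. Floudas}, {\em A
generalization of the classical $\alpha$BB convex underestimation via diagonal
and nondiagonal quadratic terms}, J. Optim. Theory Appl., 154 (2012),
pp.~462--490.

\end{thebibliography}
\end{document}
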